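# A short proof of second-order convergence and worst-case complexity for approximate Hessian direct search

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate Hessian direct-search method of Gratton, Royer, and Vicente looks for negative curvature by means of an eigenvector of a finite-difference matrix. Their main result is its second-order global convergence, with a worst-case complexity bound. The hypotheses are an objective bounded below with Lipschitz gradient and Hessian, uniformly nondegenerate polling sets, and a sufficient decrease condition.

We give a short, self-contained proof that uses no eigenvalue perturbation theory and obtains convergence and complexity from a single count. All the original complexity orders are recovered, including $\mathcal O(n^5\max\{\epsilon_g^{-3},\epsilon_H^{-3}\})$ evaluations for a cubic forcing function and polling along an orthonormal basis and its negative. One correction to the method is necessary: the eigenvector must be read as a vector of coordinates in the polling basis. An example shows that, without this correction, the theorem printed in the 2015 preprint is false.

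## 1 Introduction

Consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ of which only values are available. A directional direct-search method tests finitely many points around the current iterate. It moves if one of them lowers $f$ enough, and it shortens the step otherwise. When the directions span the space positively, a failure with a short step certifies that the gradient is small [10]. This observation underlies the first-order convergence theory [5] and the complexity bounds of Vicente [14]; see [6] for a survey.

Such a failure does not exclude a saddle point. Early second-order results concerned limit points, and relied on symmetric directions [1], dense sets of directions [2], or Hessian approximations [3]. Gratton, Royer, and Vicente [7] introduced Approximate Hessian Direct Search (AHDS), for which they gave a convergence theorem and a complexity bound [7, Theorems 3.1, 4.3, and 4.4]. Later second-order complexity results, such as those for decoupled trust-region steps [8] and for random search [12], concern other algorithms. We know of no proof for AHDS other than the one in [7].

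That proof has a local part and a global part. The local part combines Taylor estimates, a Frobenius-norm bound, an eigenvalue perturbation theorem, and a comparison of the spectra of congruent matrices. The global part obtains convergence from a quoted theorem stating that the step sizes tend to zero. It then obtains complexity from three counts: the iterations up to the first failure, the later successes, and the later failures.

The purpose of this paper is to shorten both parts. Locally, the diagonal entries of the approximate Hessian, its other entries, and the final curvature test are values of one mixed difference, so one estimate covers them all. We then compare quadratic forms at two vectors, and never compare the spectra of two matrices. Globally, we stop the method when its step size first falls below a threshold. Sending the threshold to zero gives convergence, and choosing it in terms of the tolerances gives complexity.

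The tools are elementary and have a history. Bounding criticality at unsuccessful iterations is the strategy of [7, 10], and our gradient estimate is the one in [10]. The formula for a mixed difference is classical; see [13, Theorem 9.40] for its mean value form. The two inequalities in our count appear in [14], and arguing from a lower bound on the step is customary for trust regions [4]. Konečný and Richtárik [11] gave a brief first-order analysis that needs no prior convergence result, for a method whose step size never increases. What we contribute is the shorter route to the second-order theorem, together with a correction to the eigenvector step, without which that theorem fails.

Section 2 states the method and explains the correction. Section 3 proves convergence, Section 4 derives the complexity bounds, and Section 5 contains final comments. No outside result is used beyond basic calculus and linear algebra. Norms are Euclidean, and $\lambda_k$ is the least eigenvalue of $\nabla^2f(x_k)$. All comments on [7] refer to the preprint dated June 4, 2015.

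## 2 Direct search with an approximate Hessian

### 2.1 The method and the assumptions

At iteration $k$, with iterate $x_k$ and step size $\alpha_k$, a tested vector $d$ is *accepted* if

$$f(x_k+\alpha_kd)<f(x_k)-\rho(\alpha_k), \tag{2.1}$$

and *rejected* otherwise. Here $\rho$ is the forcing function. We write the finite differences of [7] in terms of the single expression

$$\Delta_k(a,b)=\frac{f(x_k+\alpha_ka+\alpha_kb)-f(x_k+\alpha_ka)-f(x_k+\alpha_kb)+f(x_k)}{\alpha_k^2}. \tag{2.2}$$

In particular, $-\Delta_k(a,-a)$ is the central second difference along $a$.

**Algorithm 2.1 (AHDS)** Choose $x_0\in\mathbb R^n$, $0<\alpha_0\le\alpha_{\max}$, and $0<\theta<1\le\gamma$. For $k=0,1,\dots$, perform the following steps, passing to Step 5 as soon as a step yields an accepted vector.

1. Generate a finite polling set $D_k$ and test its vectors.
2. Test the vectors of $-D_k$.
3. Choose linearly independent $d_1,\dots,d_n\in D_k$ and set $B_k=[d_1\cdots d_n]$. Test $d_i+d_j$ for $i<j$.
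4. Form the symmetric matrix $H_k$ with
$$(H_k)_{ii}=-\Delta_k(d_i,-d_i),\qquad (H_k)_{ij}=\Delta_k(d_i,d_j)\quad(i\ne j).$$
Compute a unit eigenvector $v_k$ for its least eigenvalue. Test $\pm w_k$, where $w_k=B_kv_k/\|B_kv_k\|$.
5. If a vector $d$ was accepted, the iteration is *successful*: set $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$. Otherwise it is *unsuccessful*: set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

When several vectors are acceptable, any of them may be used. The hypotheses below are those of [7], except that we do not need $D_k$ to contain a pair of opposite vectors.

**Assumption 2.1** *The function $f$ is $C^2$, and $\nabla f$ and $\nabla^2f$ are Lipschitz continuous with constants $\nu_g$ and $\nu_H$.*

**Assumption 2.2** *There is a real number $f_{low}$ such that $f(x)\ge f_{low}$ whenever $f(x)\le f(x_0)$. We set $F=f(x_0)-f_{low}$.*

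**Assumption 2.3** *The function $\rho:(0,\infty)\to(0,\infty)$ is nondecreasing, and $\rho(t)/t^2\to0$ as $t\to0^+$.*

**Assumption 2.4** *The sets $D_k$ consist of unit vectors. There are constants $\kappa_g,\sigma\in(0,1]$ such that, for every $u\in\mathbb R^n$ and all the sets and bases generated,*

$$\max_{d\in D_k}d^\top u\ge\kappa_g\|u\|,\qquad \|B_ku\|^2\ge\sigma\|u\|^2 .$$

In other words, the cosine measure of $D_k$ is at least $\kappa_g$, and $\sigma_{\min}(B_k)^2\ge\sigma$. Since the directions have unit length, requiring $\kappa_g,\sigma\le1$ is no restriction.

### 2.2 A necessary correction to the eigenvector step

Step 4 of [7, Algorithm 3.1] tests $\pm v_k$ where we test $\pm w_k$. The two rules agree when $B_k=I$, and they use the same number of evaluations. In general, however, $H_k$ approximates $B_k^\top\nabla^2f(x_k)B_k$, so $v_k$ is a vector of coordinates in the basis $B_k$. (The same change of basis occurs in simplex Hessians [9].) The proof of [7, Proposition 3.1] applies a bound on $H_k-B_k^\top\nabla^2f(x_k)B_k$ to $H_k-\nabla^2f(x_k)$. The following example shows that no other argument can fill this gap.

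**Example 2.1** Let $f:\mathbb R^2\to\mathbb R$ be smooth, compactly supported, and equal to

$$\phi(y,z)=5(2y+z)^2-(y-2z)^2$$

on the disc of radius $2$ about the origin. Take $x_0=0$, $\alpha_0=1$, $D_k=\{\pm e_1,\pm e_2\}$, $B_k=[e_2\ e_1]$, and any admissible $\rho$. All the assumptions hold, including those of [7].

The least eigenvalue of $\nabla^2f(0)$ is $-10$, with eigenvector $(1,-2)^\top$. As long as $x_k=0$ and $\alpha_k\le1$, the differences are exact, so $v_k=\pm(-2,1)^\top/\sqrt5$. Now

$$\phi(\pm e_1)=19,\qquad\phi(\pm e_2)=1,\qquad\phi(e_1+e_2)=44,\qquad\phi(\pm v_k)=29/5 .$$

Since $\phi$ is homogeneous, the method that tests $\pm v_k$ rejects every vector. It therefore has $x_k=0$ and $\lambda_k=-10$ for all $k$.

From now on, AHDS means Algorithm 2.1.

## 3 Second-order global convergence

We show that an unsuccessful iteration with a small step is nearly critical, and then that such an iteration must occur.

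### 3.1 Criticality at unsuccessful iterations

Every use of second derivatives goes through one estimate.

**Lemma 3.1** *Under Assumption 2.1, all unit vectors $a,b$ satisfy*

$$|\Delta_k(a,b)-a^\top\nabla^2f(x_k)\,b|\le\nu_H\alpha_k .$$

**Proof.** The fundamental theorem of calculus, applied in each variable, gives

$$\Delta_k(a,b)=\int_0^1\!\!\int_0^1a^\top\nabla^2f\big(x_k+\alpha_k(sa+tb)\big)\,b\;ds\,dt .$$

The integrand differs from $a^\top\nabla^2f(x_k)b$ by at most $\nu_H\alpha_k(s+t)$, and $s+t$ has integral $1$. □

**Lemma 3.2** *Under Assumptions 2.1 and 2.4, if iteration $k$ is unsuccessful, then*

$$\kappa_g\|\nabla f(x_k)\|\le\frac{\rho(\alpha_k)}{\alpha_k}+\frac{\nu_g}{2}\alpha_k,
\qquad
-\frac{\sigma}{n}\lambda_k\le\frac{2\rho(\alpha_k)}{\alpha_k^2}+3\nu_H\alpha_k. \tag{3.1}$$

**Proof.** We drop the index $k$. Choose $d\in D$ with $-d^\top\nabla f(x)\ge\kappa_g\|\nabla f(x)\|$. Since $d$ is rejected and $\nabla f$ is Lipschitz,

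$$-\rho(\alpha)\le f(x+\alpha d)-f(x)\le-\alpha\kappa_g\|\nabla f(x)\|+\tfrac12\nu_g\alpha^2,$$

which is the first inequality.

For the second we may assume $\lambda<0$. Put $Q(u)=u^\top\nabla^2f(x)u$ and $\eta=\nu_H\alpha$. By Lemma 3.1, each entry $H_{ij}$ is within $\eta$ of $d_i^\top\nabla^2f(x)d_j$. Hence every unit vector $z$ satisfies

$$|z^\top Hz-Q(Bz)|\le\eta\Big(\sum_i|z_i|\Big)^2\le n\eta. \tag{3.2}$$

Both $w$ and $-w$ are rejected, so $\Delta(w,-w)\le2\rho(\alpha)/\alpha^2$. By Lemma 3.1 again,

$$Q(w)\ge-\tau,\qquad\text{where }\tau=2\rho(\alpha)/\alpha^2+\eta. \tag{3.3}$$

As $\|Bv\|\le\sum_i|v_i|\le\sqrt n$, it follows that $Q(Bv)=\|Bv\|^2Q(w)\ge-n\tau$.

Since $B$ is invertible, there is a unit vector $z$ for which $Bz$ is an eigenvector of $\nabla^2f(x)$ for $\lambda$. Then $Q(Bz)=\lambda\|Bz\|^2\le\sigma\lambda$. Because $v$ minimizes the quadratic form of $H$ on the unit sphere, two applications of (3.2) give

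$$\sigma\lambda\;\ge\;Q(Bz)\;\ge\;z^\top Hz-n\eta\;\ge\;v^\top Hv-n\eta\;\ge\;Q(Bv)-2n\eta\;\ge\;-n(\tau+2\eta).$$

This is the second inequality. □

### 3.2 Reaching a small step size

The next lemma depends only on the acceptance test and on Step 5.

**Lemma 3.3** *Under Assumptions 2.2 and 2.3, for each $t\in(0,\alpha_0]$ there is an unsuccessful iteration $k$ with $\alpha_k<t/\theta$ and*

$$k\le\frac{\ln(\alpha_0/t)+\ln(\gamma/\theta)\,F/\rho(t)}{\ln(1/\theta)}. \tag{3.4}$$

**Proof.** Let $k$ be any index such that $\alpha_0,\dots,\alpha_k\ge t$. Let $s$ be the number of successful iterations before $k$. Each of them lowers $f$ by at least $\rho(t)$, so $s\le F/\rho(t)$. Moreover,

$$t\le\alpha_k\le\alpha_0\,\theta^k(\gamma/\theta)^s.$$

Taking logarithms gives (3.4). There is therefore a largest such $k$, and for it $\alpha_{k+1}<t\le\alpha_k$. The step size decreases only at unsuccessful iterations, so iteration $k$ is unsuccessful and $\theta\alpha_k=\alpha_{k+1}<t$. □

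We obtain the conclusion of [7, Theorem 3.1] at once.

**Theorem 3.1** *Under Assumptions 2.1–2.4, Algorithm 2.1 satisfies*

$$\liminf_{k\to\infty}\,\max\{\|\nabla f(x_k)\|,-\lambda_k\}=0 .$$

**Proof.** Letting $t\to0$ in Lemma 3.3 gives unsuccessful iterations whose step sizes tend to zero. Their indices tend to infinity, since every $\alpha_k$ is positive. Along them, both right-hand sides in (3.1) tend to zero by Assumption 2.3. □

## 4 Worst case complexity

To quantify Theorem 3.1, it remains to choose the threshold $t$. The following statement has the conclusions of [7, Theorems 4.3 and 4.4], with both tolerances met at the same iterate.

**Theorem 4.1** *Let Assumptions 2.1, 2.2, and 2.4 hold, and let $\rho(t)=\frac c6t^p$ with $c>0$ and $p>2$. Put $q=\min\{p-2,1\}$. For all $\epsilon_g,\epsilon_H\in(0,1)$, Algorithm 2.1 produces an iterate with*

$$\|\nabla f(x_k)\|<\epsilon_g\quad\text{and}\quad\lambda_k>-\epsilon_H \tag{4.1}$$

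*at an index*

$$k\le C\max\Big\{(\kappa_g\epsilon_g)^{-p},\ \Big(\frac{n}{\sigma\epsilon_H}\Big)^{p/q}\Big\}, \tag{4.2}$$

*where $C$ depends only on $\nu_g,\nu_H,\alpha_0,F,c,\gamma,\theta$, and $p$. If each iteration uses at most $m$ function evaluations, reaching this iterate takes at most $1+mk$ evaluations.*

**Proof.** Set

$$\delta=\min\{\kappa_g\epsilon_g,(\sigma\epsilon_H/n)^{1/q}\},\qquad L=1+c+\nu_g+3\nu_H,\qquad\mu=\min\{\alpha_0,\theta L^{-1/q}\}.$$

Since $\delta<1$, Lemma 3.3 applies with $t=\mu\delta$. It gives an unsuccessful iteration $k$ with $\alpha_k<L^{-1/q}\delta<1$. By (3.1),

$$\kappa_g\|\nabla f(x_k)\|\le L\alpha_k<\delta\le\kappa_g\epsilon_g,\qquad-\frac\sigma n\lambda_k\le L\alpha_k^q<\delta^q\le\frac\sigma n\epsilon_H ,$$

so (4.1) holds. Using $\ln(\alpha_0/t)\le(\alpha_0/t)^p$ in (3.4), we get

$$k\le C\delta^{-p},\qquad C=\frac{\alpha_0^p+(6F/c)\ln(\gamma/\theta)}{\mu^p\ln(1/\theta)},$$

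which is (4.2). The evaluation count consists of $f(x_0)$ and the work of iterations $0,\dots,k-1$. □

The dependence on the dimension given in [7, Corollary 4.1] follows by substitution.

**Corollary 4.1** *In the setting of Theorem 4.1, let $p=3$. Suppose that the $B_k$ are orthogonal, $\kappa_g^{-1}=\mathcal O(\sqrt n)$, and $m=\mathcal O(n^2)$. Then (4.1) is reached within*

$$\mathcal O\big(n^3\max\{\epsilon_g^{-3},\epsilon_H^{-3}\}\big)\ \text{iterations and}\ \ \mathcal O\big(n^5\max\{\epsilon_g^{-3},\epsilon_H^{-3}\}\big)\ \text{evaluations}.$$

**Proof.** Take $q=\sigma=1$ in Theorem 4.1. □

The corollary applies when each $D_k$ consists of an orthonormal basis and its negative. In that case one may take $\kappa_g=1/\sqrt n$ and $m=2n+n(n-1)/2+2$, since Step 2 requires no new values.

In (3.1), the factor $n$ multiplies the forcing term as well as the Lipschitz term, whereas in [7, Lemma 3.1] it multiplies only the latter. This costs nothing in (4.2), because the complexity proof of [7] introduces the same factor. For orthogonal $B_k$ we have $\|B_kv_k\|=1$, and the proof of Lemma 3.2 gives the sharper bound

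$$-\lambda_k\le\frac{2\rho(\alpha_k)}{\alpha_k^2}+(2n+1)\nu_H\alpha_k .$$

## 5 Concluding remarks

The analysis of AHDS rests on two facts. First, the eigenvector step minimizes a uniform approximation of the true curvature, so the rejection of $\pm w_k$ bounds the curvature from below in every direction. Second, the step size cannot stay above a fixed threshold for long.

The proof uses only the rejection of $D_k$ and of $\pm w_k$. Further trial vectors may therefore be added freely, so the algorithm printed in [7] can also be repaired by keeping $\pm v_k$ and testing $\pm w_k$ in addition. The weak second-order result [7, Theorem 2.1] follows from the same lemmas: (3.3) holds for any unit vector that is rejected together with its negative, and Lemma 3.3 does not depend on which vectors are tested. Whether the orders in (4.2) are attained is a question that this paper does not address.
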